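\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\gest}{\ge_{\mathrm{st}}}
\newcommand{\UDA}{U_{\mathrm{DA}}}

\begin{document}

\title{Sharp Bounds on the Age of Information in a Network of Parallel M/M/1/(N+1)* Queues with Random Routing and Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Age of Information (AoI) of Poisson sources whose updates are routed at random to any number of heterogeneous M/M/1/(N+1)* queues. Packets in service can be lost after an exponential time, and the monitor keeps the freshest update. For the network without losses, Doncel and Assaad gave an upper bound on the average AoI. We show that their bound can be too large by an arbitrary factor, and we replace it by one that allows losses and is within a factor of two for all parameter values. To each queue we attach the sum of two independent variables: the packet delay, and an exponential time whose rate is the delivery rate of the source. Let $Y$ be the minimum of these sums. We prove that the stationary AoI lies between $Y/2$ and $Y$ in the stochastic order, and that the constant $1/2$ is optimal. The mean of $Y$ exceeds the average AoI by a factor of at most $1+\epsilon$, where $\epsilon$ is explicit and smaller than the largest share of the source in the traffic of a queue. The coefficient of $\epsilon$ is also optimal. Finally, we derive a closed-form bound that allows losses and, in the lossless model, is strictly smaller than that of Doncel and Assaad for every buffer size $N\ge1$.
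\end{abstract}

\section{Introduction}

The Age of Information (AoI) is the time elapsed since the generation of the freshest update that a monitor has received. Following \cite{KYG12}, it has become a standard measure of timeliness in sensing and control; see the survey \cite{survey}.

Much of the literature computes the AoI of a single queue, for instance with packet replacement \cite{CCE16} or with several sources \cite{YK19,KY20}. For parallel servers, exact results mostly concern two extreme buffer sizes. Servers without buffers are analyzed in \cite{Y18,JZW21,AU26}. Two infinite-buffer M/M/1 queues fed by one source are analyzed in \cite{BPV21,RBM26}, and \cite{BPV21} proposes a gamma approximation for more queues. Statistical bounds for parallel channels are given in \cite{FCWN23}.

Doncel and Assaad \cite{DA} introduced a network in which source $i$ generates updates at rate $\lambda_i$ and routes each of them to queue $j$ with probability $p_{ij}$. There are $K$ queues, with service rates $\mu_j$ and $N$ waiting places each. Using Stochastic Hybrid Systems (SHS), they analyzed two queues with $N\le 1$. For general $K$ and $N$, and without losses, their main theorem \cite[Thm.~2]{DA} bounds the average AoI of source $1$ by\footnote{The last denominator is printed as $\lambda_jp_{1j}$ in the statement of that theorem. We use $\lambda_1p_{1j}$, as in its proof.}
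\begin{equation}
\UDA=\frac{1}{\sum_{j}\mu_j}\left(1+KN+\sum_{j=1}^K\frac{\sum_{i>1}\lambda_ip_{ij}+\mu_j}{\lambda_1p_{1j}}\right).
\label{eq:DA}
\end{equation}
They point out that their argument does not capture losses, and they examine its accuracy numerically. We know of no later improvement of \eqref{eq:DA} for queues with buffers.

This paper makes three contributions, summarized in Table~\ref{tab:summary}. They hold for Poisson sources, probabilistic routing and exponential service and loss times, with no restriction on the loads, the buffer sizes or the numbers of queues and sources. First, we place the stationary AoI between $Y/2$ and $Y$ in the stochastic order, for an explicit random variable $Y$ (Theorem~\ref{thm:dist}). This determines every quantile of the AoI within a factor of two. Second, we show that $B=\E Y$ bounds the average AoI with relative error at most an explicit $\epsilon<1$ (Theorem~\ref{thm:mean}). The error does not accumulate over the queues, and it vanishes with the largest share of the source in the traffic of a queue. Neither the constant $1/2$ nor the coefficient of $\epsilon$ can be improved. Third, we relax $B$ to a closed form $U$, which is strictly smaller than \eqref{eq:DA} in the lossless model with $N\ge1$ (Theorem~\ref{thm:closed}).

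\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Bound & Form & Losses & Ratio to the average AoI\\\hline
$\UDA$ \cite{DA} & closed form & no & unbounded (Proposition~\ref{prop:gap})\\\hline
$B$ (Theorem~\ref{thm:mean}) & one elementary integral & yes & at most $1+\epsilon<2$\\\hline
$U$ (Theorem~\ref{thm:closed}) & closed form & yes & at most $1+\sum_jq_j(N_j+1)$\\\hline
\end{tabular}
\caption{Upper bounds on the average AoI. Queue $j$ has $N_j$ waiting places, and $q_j$ is at most the share of the source in its traffic.}
\label{tab:summary}
\end{table}

We use several earlier ideas. The product formula for the AoI of independent parallel queues appears in \cite{BPV21}. Reading the age forward in time, as the wait for the first fresh delivery, is a known device; see, e.g., \cite{rec26}. The identity in Lemma~\ref{lem:key} is an instance of the relation between age, delay and peak age of Inoue et al.\ \cite{IMTT19}. The closest precedent for Theorem~\ref{thm:dist} is due to Inoue and Mandjes \cite[Thm.~8]{IM24}. For one infinite-buffer FCFS queue, they bound the AoI from above by the delay plus an independent residual generation time, and from below by the same sum with the delay of the background traffic alone. Our upper bound is a finite-buffer counterpart of theirs. The main new ingredient is the two-sided differential inequality in Lemma~\ref{lem:key}, which leads to lower bounds that are constant multiples of the upper bound.

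Section~\ref{sec:model} describes the model. Section~\ref{sec:exact} gives an exact expression for the average AoI and states the key lemma. Section~\ref{sec:bound} presents the bounds, their tightness and their use in routing, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{AoI and System Model}
\label{sec:model}

The sources are independent Poisson processes, and packets are routed independently with probabilities $p_{ij}$. Queue $j$ is FCFS and holds at most $M_j=N_j+1$ packets, where $N_j\ge0$. An arrival at a full queue replaces the last packet, whatever its source; if $N_j=0$, this is the packet in service. The packet in service is delivered at rate $\mu_j>0$ and lost at rate $\theta_j\ge0$.

We study source $1$ and discard the queues that it does not use, so that $p_{1j}>0$ for $j=1,\dots,K$. As in \cite[Sec.~II]{DA}, the age $\Delta(t)$ is $t$ minus the largest generation time among the updates of source $1$ delivered by time $t$. The queue lengths are finite irreducible Markov chains, and we work with the stationary ergodic version of the network. The average AoI is then
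$$
\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt=\E\Delta(0).
$$
For each queue, let
$$
\Lambda_j=\sum_i\lambda_ip_{ij},\qquad \nu_j=\mu_j+\theta_j,\qquad \rho_j=\frac{\Lambda_j}{\nu_j},\qquad q_j=\frac{\lambda_1p_{1j}}{\Lambda_j}\cdot\frac{\mu_j}{\nu_j}.
$$

We build queue $j$ from Poisson arrivals of rate $\Lambda_j$ and an independent Poisson process of \emph{ticks} of rate $\nu_j$. At a tick, the packet in service, if any, \emph{departs}. Whether a departure is a delivery or a loss is independent of its time, so it can be decided when the packet arrives. We call a packet \emph{marked} if it belongs to source $1$ and its departure would be a delivery. Packets are marked independently with probability $q_j$, and marks do not affect their motion.

A packet is \emph{old} if it arrived before time $0$, and \emph{new} otherwise. Let $A_j$ be the first time at which a new marked packet departs from queue $j$. Then $\Delta(t)>t$ if and only if $A_j>t$ for all $j$. By Poisson splitting the $A_j$ are independent, and by stationarity
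\begin{equation}
\Delta(0)\overset{d}{=}\min_{1\le j\le K}A_j.
\label{eq:min}
\end{equation}

We write $Z\lest Z'$ if $\PP(Z>t)\le\PP(Z'>t)$ for all $t$. Let $e_c(t)=ce^{-ct}$, and let $*$ denote convolution on $[0,\infty)$. Convolution with $e_c$ preserves inequalities, and every continuously differentiable $g$ with $g(0)=0$ satisfies
\begin{equation}
g=e_c*(g+g'/c).
\label{eq:inv}
\end{equation}

\section{Average AoI of Parallel Queues with Buffers and Losses}
\label{sec:exact}

Whenever we consider a single queue, we drop the index $j$. The stationary distribution of its length is $\pi_k=\rho^k/\sum_{l=0}^M\rho^l$ for $0\le k\le M$. Let $G_k$ be the distribution function of the time of the $k$-th tick, which is Erlang, and let $G_0=1$.

\subsection{An Exact Expression}

Let $F_k(t)$ be the probability that $A\le t$ when the queue starts with $k$ old packets. For $1\le k\le M$, let $\tilde F_k(t)$ be the same probability when it starts with $k-1$ old packets followed by a new one, which is marked with probability $q$. A packet in position $k\le N$ is never replaced and departs at the $k$-th tick. If it is not marked, it has the same effect as an old packet. Therefore
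\begin{equation}
\tilde F_k=qG_k+(1-q)F_k,\qquad 0\le k\le N,
\label{eq:tilde}
\end{equation}
where the case $k=0$ defines $\tilde F_0$ and describes a new packet that has just departed. Conditioning on the first event gives
\begin{align}
F_k'&=\Lambda\big(\tilde F_{\min(k+1,M)}-F_k\big)+\nu\big(F_{\max(k-1,0)}-F_k\big),\qquad 0\le k\le M,\label{eq:ode1}\\
\tilde F_M'&=\nu\big(\tilde F_N-\tilde F_M\big),\label{eq:ode2}
\end{align}
with $F_k(0)=\tilde F_M(0)=0$. There is no arrival term in \eqref{eq:ode2}, because an arrival only exchanges one new packet for another. The distribution function of $A$ is $F=\sum_k\pi_kF_k$, so \eqref{eq:min} gives the following result.

\begin{proposition}
\label{prop:exact}
The average AoI of source $1$ is $\Delta=\int_0^\infty\prod_{j=1}^K\big(1-F^{(j)}(t)\big)\,dt$, where $F^{(j)}$ is the function $F$ obtained from the $N_j+3$ linear equations \eqref{eq:ode1}--\eqref{eq:ode2} of queue $j$.
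\end{proposition}

This avoids the joint Markov chain of the queues, but it does not show how the AoI depends on the parameters. We therefore relate $F$ to the delivery rate and the delay, which are explicit.

\subsection{Delivery Rate and Delay}

Updates of source $1$ are delivered by the queue at rate
$$
r=q\nu(1-\pi_0)=q\Lambda(1-\pi_M).
$$
Let $\omega=\Lambda+\nu$ and define the probability weights
$$
w_k=\frac{\rho^{k-1}}{\sum_{l=0}^N\rho^l}=\frac{\pi_{k-1}}{1-\pi_M}=\frac{\pi_k}{1-\pi_0},\qquad 1\le k\le M.
$$
We set
\begin{equation}
G=\sum_{k=1}^Nw_kG_k+w_M\,e_\omega*G_N,\qquad H=\sum_{k=1}^Nw_kF_k+w_M\,e_\omega*F_N.
\label{eq:GH}
\end{equation}
Let $T$ have distribution function $G$. This is the delay of a delivered packet. Indeed, an arrival takes position $k\le N$ with probability $\pi_{k-1}$. It takes position $M$ and escapes replacement with probability $(\pi_N+\pi_M)\nu/\omega=\pi_N$, and in that case it stays there for an exponential time of rate $\omega$. The mean delay is
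\begin{equation}
d=\E T=\frac1\nu\left(\sum_{k=1}^Nkw_k+w_M\Big(N+\frac1{1+\rho}\Big)\right).
\label{eq:d}
\end{equation}
Similarly, $H$ is the distribution function of the peak age of the queue, although we only use its definition \eqref{eq:GH}. Finally, let $\delta=(1-\pi_M)/\nu$. Since $\pi_M=\rho\pi_N\le\rho(1-\pi_M)$, we have
\begin{equation}
1/\omega\le\delta\le1/\nu,\qquad\text{with }\delta=1/\omega\text{ if }N=0.
\label{eq:delta}
\end{equation}
The following lemma is proved in Appendix~\ref{app:key}.

\begin{lemma}
\label{lem:key}
On $[0,\infty)$ we have $F'=r(G-H)$ and $H\le F\le H+\delta H'$. If $N=0$, then $F=H+\delta H'$.
\end{lemma}

\section{Bounds on the AoI for an Arbitrary Routing System}
\label{sec:bound}

We return to the network of Section~\ref{sec:model}. Let $T_j$ be distributed as the delay of queue $j$, let $X_j$ be exponential with rate $r_j$, and take these $2K$ variables to be independent. Define
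$$
Y=\min_j\,(X_j+T_j),\qquad R=\sum_jr_j,\qquad \epsilon=\max_j\epsilon_j,
$$
where
$$
\epsilon_j=r_j\delta_j=q_j\,\PP(\text{queue $j$ is not empty})\,\PP(\text{queue $j$ is not full}).
$$
Since $1-\pi_0=\rho(1-\pi_M)$, we have $\epsilon_j<q_j\min(\rho_j,1/\rho_j)\le1$. Our two main results are proved in Appendices~\ref{app:dist} and~\ref{app:mean}.

\begin{theorem}
\label{thm:dist}
In the network of Section~\ref{sec:model}, the stationary AoI of source $1$ satisfies
$$
\tfrac12Y\lest\Delta(0)\lest Y.
$$
If $\epsilon\le1/4$, the factor $\frac12$ can be replaced by $\chi=\frac12\big(1+\sqrt{1-4\epsilon}\big)$.
\end{theorem}

\begin{theorem}
\label{thm:mean}
Let $B=\E Y=\int_0^\infty\prod_{j}\PP(X_j+T_j>t)\,dt$. In the network of Section~\ref{sec:model}, the average AoI of source $1$ satisfies
$$
\max\left\{\frac{B}{1+\epsilon},\ B-\max_j\delta_j,\ \frac1R\right\}\le\Delta\le B.
$$
\end{theorem}

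Thus the relative error of $B$ is small whenever each queue is lightly loaded, heavily loaded, very lossy or used mostly by other sources. The integrand is elementary. For one queue we have $r<\nu<\omega$, and direct integration gives
$$
\PP(X+T>t)=\sum_{k=1}^Nw_k\big(1-G_k(t)+g_{k,r}(t)\big)+w_M\left(1-G_N(t)+\frac{\omega g_{N,r}(t)-r\,g_{N,\omega}(t)}{\omega-r}\right),
$$
where
$$
g_{k,c}(t)=\Big(\frac{\nu}{\nu-c}\Big)^k\left(e^{-ct}-e^{-\nu t}\sum_{l=0}^{k-1}\frac{(\nu-c)^lt^l}{l!}\right).
$$

\subsection{Tightness of the Bounds}

\begin{proposition}
\label{prop:tight}
Let $K=1$.
\begin{enumerate}
\item[(a)] If $N=0$, the three lower bounds of Theorem~\ref{thm:mean} are equalities, and $cY\lest\Delta(0)$ fails for every $c>\chi$. In this case $\epsilon=q\rho/(1+\rho)^2$ takes every value in $(0,1/4]$. In particular, the constant $\frac12$ of Theorem~\ref{thm:dist} is optimal.
\item[(b)] For every $c<1$, there are lossless queues with arbitrarily large $N$ for which $B>(1+c\epsilon)\Delta$.
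\end{enumerate}
\end{proposition}

\begin{proof}
(a) We show in Appendix~\ref{app:dist} that, for $N=0$, the variable $A$ is the sum of two independent exponential variables with means $\chi/r$ and $(1-\chi)/r$. Hence $\Delta=1/r$, while $B=1/r+\delta=(1+\epsilon)/r$. The tail of $A$ decays at exponential rate $r/\chi$, whereas $\PP(cY>t)\ge e^{-rt/c}$.

(b) Take $\theta=0$ and $\nu=1$. Lemma~\ref{lem:key} gives $\int_0^\infty(G-H)=1/r$, and $\int_0^\infty(G-F)=\Delta-d$. By inequality \eqref{eq:FH} in Appendix~\ref{app:key},
$$
B-\Delta=\int_0^\infty(F-H)\ge\pi_0\sum_{k=1}^Mw_k\int_0^\infty(F_0-F_k),
$$
and the integrands are nonnegative. Fix $\rho<1$ and let $N\to\infty$. Each $F_k(t)$ converges to its value for an infinite buffer. Let $m_k$ be the mean of $A$ in the infinite-buffer queue started with $k$ old packets. Fatou's lemma gives
$$
\liminf_{N\to\infty}(B-\Delta)\ge(1-\rho)\sum_{k\ge1}\rho^{k-1}(m_k-m_{k-1}).
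$$
Starting with $k$ packets instead of $k-1$ puts one more packet ahead of the first marked arrival, unless the longer queue empties before that arrival. Hence $m_k-m_{k-1}=1-z^k$, where $z\in(0,1)$ is the probability of moving one level down before a marked arrival. The last sum is therefore $(1-z)/(1-\rho z)$.

Conditioning on the first event gives $(1+\rho)z=1+(1-q)\rho z^2$, that is, $(1-z)(1-\rho z)=q\rho z^2$. Take $\rho=1-q^{2/3}$ and let $q\to0$. The equation gives first $1-z\le\sqrt q$ and then $1-z\sim\sqrt q$, so $(1-z)/(1-\rho z)\to1$. On the other hand, $\epsilon\Delta\le\epsilon B$ and
$$
\lim_{N\to\infty}\epsilon B=q\rho\Big(\frac1{q\rho}+\frac1{1-\rho}\Big)=1+\rho q^{1/3},
$$
which also tends to $1$.
\end{proof}

\subsection{A Closed-Form Bound and Comparison with \cite{DA}}

The next bound uses only the delivery rates and the mean delays.

\begin{theorem}
\label{thm:closed}
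In the network of Section~\ref{sec:model}, let
\begin{equation}
U=\min_{\emptyset\ne\mathcal S\subseteq\{1,\dots,K\}}\frac{1+\sum_{j\in\mathcal S}r_jd_j}{\sum_{j\in\mathcal S}r_j}.
\label{eq:U}
\end{equation}
The minimum is attained at $\mathcal S=\{j:d_j<U\}$, so it can be found by sorting the $d_j$. We have
$$
\Delta\le B\le U\le\Big(1+\sum_jq_j(N_j+1)\Big)\Delta.
$$
If $N_j\ge1$ for all $j$, then
\begin{equation}
U<\frac1{\sum_j\nu_j}\left(1+\sum_{j=1}^K\Big(N_j-1+\frac{1+\rho_j}{q_j\rho_j}\Big)\right).
\label{eq:dom}
\end{equation}
When $\theta_j=0$ and $N_j=N$ for all $j$, the right-hand side of \eqref{eq:dom} equals $\UDA$.
\end{theorem}

\begin{proof}
Fix $\mathcal S$ and let $J\in\mathcal S$ be the index with the smallest $X_j$. Then $Y\le X_J+T_J$, and the mean of $X_J+T_J$ is the ratio in \eqref{eq:U}. Hence $B\le U$. Taking all the queues and using $\Delta\ge1/R$ gives $U\le(1+\sum_jr_jd_j)\Delta$. Moreover, $r_j\le q_j\nu_j$ and $d_j\le(N_j+1)/\nu_j$.

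Let $u$ be the unique solution of $\sum_jr_j(u-d_j)^+=1$. Every $\mathcal S$ satisfies $\sum_{j\in\mathcal S}r_j(u-d_j)\le1$, with equality for $\mathcal S=\{j:d_j<u\}$. Thus $u=U$, and this set attains the minimum.

The numbers $y_j=r_j(U-d_j)^+$ lie in $[0,1]$ and sum to one. Since $r_j\le\nu_j$,
\begin{equation}
\sum_j\nu_j\Big(\frac1{r_j}+d_j-U\Big)\ge\sum_j\frac{\nu_j}{r_j}(1-y_j)\ge K-1.
\label{eq:weights}
\end{equation}
Consider a queue with $N\ge1$. From \eqref{eq:d} and $w_M=\rho w_N$ we get $\nu d\le N+w_M/(1+\rho)<N+w_N$. Also $\nu/r=(\rho+w_1)/(q\rho)$ and $1-w_1\ge w_M$, so
$$
\frac{1+\rho}{q\rho}-\frac\nu r=\frac{1-w_1}{q\rho}\ge w_N.
$$
Hence $\nu(1/r+d)<N+(1+\rho)/(q\rho)$, and \eqref{eq:dom} follows from \eqref{eq:weights}. Finally, if $\theta_j=0$, then $(1+\rho_j)/(q_j\rho_j)=(\mu_j+\Lambda_j)/(\lambda_1p_{1j})$, which gives \eqref{eq:DA}.
\end{proof}

When source $1$ has a small share of the traffic, the gain over \eqref{eq:DA} can be as large as the number of queues.

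\begin{proposition}
\label{prop:gap}
Consider $K$ lossless queues with common parameters $\nu$, $\rho$, $N$ and $q$. If $q\to0$ with the other parameters fixed, then $U/\Delta\to1$, whereas $\UDA/\Delta\to K\omega\delta\ge K$.
\end{proposition}

\begin{proof}
We have $1\le R\Delta\le RU\le1+Kq(N+1)$, with $R=Kq\nu\rho(1-\pi_M)$. Also $q\nu\UDA\to(1+\rho)/\rho$. Thus $\UDA/\Delta\to K(1+\rho)(1-\pi_M)=K\omega\delta$, and $\omega\delta\ge1$ by \eqref{eq:delta}.
\end{proof}

As an example, take the setting of \cite[Sec.~IV-A]{DA}: two lossless queues with $N=1$, $\mu_j=1$, even routing and $\sum_{i>1}\lambda_i=10$. For $\lambda_1=1$ we get $\UDA=13.5$, while $5.65<1/R\le\Delta\le U<6.79$, and $B$ is within $1.6\%$ of $\Delta$. (The two-queue expression displayed in that section contains only one of the two summands of \eqref{eq:DA}. Its value here is $7.5$.)

Unlike $B$, the closed form $U$ is not within a universal factor of $\Delta$. For identical queues with fixed parameters and $K\to\infty$, we have $U\ge d$ but $B\to0$.

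\begin{remark}
The SHS transitions in \cite{DA} let a stale update overwrite a fresher one, unlike the definition of the age in that paper, which we follow. The bound \eqref{eq:DA} does not hold for an overwriting monitor. Take one source, two lossless queues, $\Lambda_1=\Lambda_2=\mu_2=1$ and $\mu_1=N$, so that $\UDA<3$. Queue $2$ delivers at rate at least $1/2$, with mean delay at least $N/2$. Given its delay, such a packet stays on the monitor for longer than $s$ with probability at least $(1-s)e^{-s}$. Integrating over $s\in[0,1]$ shows that the average age with overwriting is at least $N/(4e)$.
\end{remark}

\subsection{Optimization of the Upper Bound}

In \cite{DA}, each source chooses its routing by minimizing \eqref{eq:DA}. Theorem~\ref{thm:mean} applies to every source and gives a guarantee when $B$ is minimized instead. If two routing matrices satisfy $B(\mathbf p)\le B(\mathbf p')$, then
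$$
\Delta(\mathbf p)\le\big(1+\epsilon(\mathbf p')\big)\Delta(\mathbf p')<2\Delta(\mathbf p').
$$
A minimizer of $B$ is therefore within a factor of two of the optimum. Likewise, at a Nash equilibrium of the game with costs $B$, no source can halve its true average AoI by deviating. There is no such guarantee for \eqref{eq:DA}.

\begin{proposition}
For all $K\ge2$ and $N\ge1$, there is a lossless network with one source in which the routing that minimizes $\UDA$ has average AoI at least $\sqrt{K-1}/(3N+6)$ times the optimum.
\end{proposition}

\begin{proof}
Let $m=K-1$, $\lambda_1=\mu_1=1$, and $\mu_j=1/m$ for $j\ge2$. By the Cauchy--Schwarz inequality, \eqref{eq:DA} is minimized by $p_{1j}\propto\sqrt{\mu_j}$, so $p_{11}\le1/\sqrt m$. The event $A_j\le t$ requires an arrival and a tick at queue $j$ in $[0,t]$. Hence $\PP(A_1\le t)\le t/\sqrt m$ and $\sum_{j\ge2}\PP(A_j\le t)\le t^2/m$. By \eqref{eq:min},
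$$
\Delta\ge\int_0^{\sqrt m/2}\Big(1-\frac t{\sqrt m}-\frac{t^2}m\Big)dt=\frac{\sqrt m}3.
$$
Sending every update to queue $1$ gives $\Delta<N+2$, by Theorem~\ref{thm:closed} with one queue.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For Poisson sources routed at random to parallel M/M/1/(N+1)* queues with losses, the delivery rates and the delay distributions determine the stationary AoI up to a factor of two in the stochastic order. They determine the average AoI up to the factor $1+\epsilon$. They also give a closed-form bound that strictly improves that of \cite{DA} when $N\ge1$. Two questions remain open. The supremum of $B/\Delta$ over all networks lies in $[5/4,2]$ by Theorem~\ref{thm:mean} and Proposition~\ref{prop:tight}, but we have not determined it. We also do not know whether $B$ can be minimized efficiently over the routing probabilities.

\appendices

\section{Proof of Lemma~\ref{lem:key}}
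\label{app:key}

\emph{The identity.} Multiply \eqref{eq:ode1} by $\pi_k$ and sum over $k$. Using $\nu\pi_k=\Lambda\pi_{k-1}$ and \eqref{eq:tilde}, we obtain
$$
F'=q\Lambda\sum_{k=1}^N\pi_{k-1}(G_k-F_k)+\Lambda(\pi_N+\pi_M)V,\qquad V=\tilde F_M-F_M.
$$
By \eqref{eq:tilde}--\eqref{eq:ode2}, $V'+\omega V=q\nu(G_N-F_N)$. Hence $V=(q\nu/\omega)\,e_\omega*(G_N-F_N)$. Since $(\pi_N+\pi_M)\nu/\omega=\pi_N$ and $q\Lambda\pi_{k-1}=rw_k$, we get $F'=r(G-H)$.

\emph{Monotonicity.} We claim that
\begin{equation}
F_{k+1}\le F_k\le\tilde F_{k+1},\qquad 0\le k\le N.
\label{eq:mono}
\end{equation}
Let $C(t)$ count the new packets that have departed by time $t$; replaced packets are not counted. The marks are independent of the motion of the packets. For each of the initial conditions considered, we therefore have
\begin{equation}
\PP(A>t)=\E\big[(1-q)^{C(t)}\big],
\label{eq:count}
\end{equation}
with $0^0=1$. Let $u$ be $C$ minus the number of old packets present, and let $v$ be $C$ plus the number of new packets present. The queue length is $v-u$. No new packet departs while an old one is present, so $C=u^+$. The pair $(u,v)$ changes as follows:
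\begin{align*}
\text{at a tick:}\quad&(u,v)\mapsto\big(\min(u+1,v),\,v\big),\\
\text{at an arrival:}\quad&(u,v)\mapsto\big(\hat u,\,\min(v+1,\hat u+M)\big),\qquad\hat u=\max(u,-N).
\end{align*}
Here $\hat u\ne u$ only when the queue is full of old packets, in which case the arrival replaces one of them. Both maps are nondecreasing in $(u,v)$. The initial states for $F_{k+1}$, $F_k$ and $\tilde F_{k+1}$ are $(-k-1,0)\le(-k,0)\le(-k,1)$. If the three queues have the same arrivals and ticks, their counts $C(t)$ remain in this order. Now \eqref{eq:count} gives \eqref{eq:mono}.

\emph{The first inequality.} Let $F_*=e_\omega*F_N$. By \eqref{eq:ode1} and \eqref{eq:mono},
$$
F_M+F_M'/\omega=(\Lambda\tilde F_M+\nu F_N)/\omega\ge F_N.
$$
Thus $F_M\ge F_*$ by \eqref{eq:inv}, and $H\le\sum_{k=1}^Mw_kF_k$. Since $F=\pi_0F_0+(1-\pi_0)\sum_{k=1}^Mw_kF_k$, we get
\begin{equation}
F-H\ge\pi_0\sum_{k=1}^Mw_k(F_0-F_k)\ge0.
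\label{eq:FH}
\end{equation}

\emph{The second inequality.} Let $\hat H=\sum_{k=1}^Nw_kF_k+w_MF_N$. Then $\hat H=H+w_MF_*'/\omega$, and $F_M\le\hat H$ by \eqref{eq:mono}. Therefore
$$
F=(1-\pi_M)\sum_{k=1}^Mw_kF_{k-1}+\pi_MF_M\le\hat H+(1-\pi_M)\sum_{k=1}^Nw_k(F_{k-1}-F_k).
$$
For $1\le k\le N$, the arrival term in \eqref{eq:ode1} is nonnegative by \eqref{eq:mono}, so $F_{k-1}-F_k\le F_k'/\nu$. As $F_*'\ge0$ and $1/\omega\le\delta$, it follows that
$$
F\le H+\delta w_MF_*'+\delta\sum_{k=1}^Nw_kF_k'=H+\delta H'.
$$
If $N=0$, then \eqref{eq:ode1} gives $(F_1-F_0)'=-\omega(F_1-F_0)$, so $F_1=F_0=F$. In this case $H=e_\omega*F$ and $\delta=1/\omega$, which gives equality. \hfill$\square$

\section{Proof of Theorem~\ref{thm:dist}}
\label{app:dist}

The stochastic order is preserved by minima of independent variables, and $\chi$ decreases with $\epsilon$. By \eqref{eq:min}, it is enough to compare $A$ with $X+T$ for a single queue, with $\epsilon=r\delta$. Below, $\xi$ and $\xi'$ are exponential variables of mean one, independent of each other and of everything else.

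\subsection{The Upper Bound}

Lemma~\ref{lem:key} gives $F+F'/r=G+F-H\ge G$. By \eqref{eq:inv}, $F\ge e_r*G$, which means that $A\lest X+T$.

\subsection{The Lower Bound with Factor $\chi$}

We can write $T\overset d=T_0+\delta\xi'$ with $T_0\ge0$. For $N=0$, take $T_0=0$. For $N\ge1$, every component of the mixture $G$ contains an exponential summand of rate $\nu$. The Laplace transform of this summand factors as
$$
\frac\nu{\nu+z}=\frac1{1+\delta z}\Big(1-\pi_M+\pi_M\frac\nu{\nu+z}\Big),
$$
which gives the decomposition. In particular, $G(t)+\delta G'(t)=\PP(T_0\le t)$.

Substituting $H=G-F'/r$ into $F\le H+\delta H'$ gives, for every value of $\epsilon$,
\begin{equation}
F(t)+\frac1rF'(t)+\frac\delta rF''(t)\le\PP(T_0\le t),\qquad F(0)=F'(0)=0.
\label{eq:second}
\end{equation}
The last condition holds because $G(0)=H(0)=0$.

Suppose that $\epsilon\le1/4$, so that $\chi(1-\chi)=\epsilon$. Let $x=\chi/r$ and $y=(1-\chi)/r=\delta/\chi$. Then $x+y=1/r$ and $xy=\delta/r$, so the left-hand side of \eqref{eq:second} is $g+yg'$ with $g=F+xF'$. Applying \eqref{eq:inv} to $g$ and then to $F$ yields
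$$
A\gest T_0+x\xi+y\xi'\ge\chi\,(T_0+\xi/r+\delta\xi')\overset d=\chi\,(X+T).
$$
If $N=0$, then \eqref{eq:second} is an equality and $T_0=0$, so $A\overset d=x\xi+y\xi'$.

\subsection{The Lower Bound with Factor $1/2$}

We distinguish two ranges of the load.

\emph{Case 1: $\rho^M<(M+3)/(3M+1)$.} Here $\rho<1$. Let
$$
\zeta=\frac{\pi_M}{1-\pi_M}=\Big(\sum_{l=1}^M\rho^{-l}\Big)^{-1},
$$
which increases with $\rho$ and is less than $1/M$. We first check that
\begin{equation}
(1-\zeta)^N\ge1/2.
\label{eq:zeta}
\end{equation}
For $M\le2$ this follows from $\zeta<1/M$. For $M=3$ and $M=4$ we have $\rho^M<0.6$, so $\rho<0.9$. This gives $\zeta<0.27$ and $\zeta<0.2$, respectively, and both $0.73^2$ and $0.8^3$ exceed $1/2$. For $M\ge5$ we have $\rho<2^{-1/M}$. At $\rho=2^{-1/M}$ the value of $\zeta$ is $1-2^{-1/M}$, so $1-\zeta>2^{-1/M}$. This proves \eqref{eq:zeta}.

Let $\sigma$ be the time of the first marked arrival, which is exponential with rate $q\Lambda$. Let $Q$ be the smaller of $N$ and the initial queue length, and let $W$ be the time of the $Q$-th tick, with $W=0$ if $Q=0$. Then $\sigma$ is independent of $(Q,W)$. The first $Q$ old packets are never replaced, so a new marked packet can only depart at a tick later than $\max(\sigma,W)$. Hence $A\ge\max(\sigma,W)+S$, where $S$ is exponential with rate $\nu$ and independent of $(\sigma,Q,W)$. Consequently,
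$$
2A\ge(1+\zeta)\sigma+\big[(1-\zeta)W+2S\big].
$$
The first term is exponential with rate $r$ and is independent of the bracket.

We use the following result of Bon and P\u{a}lt\u{a}nea \cite{BP99}: if $\xi_1,\dots,\xi_m$ are i.i.d.\ exponential and $c_1,\dots,c_m>0$ satisfy $\prod_lc_l\ge1$, then $\sum_lc_l\xi_l\gest\sum_l\xi_l$. Together with \eqref{eq:zeta}, it shows that, given $Q=k$, the distribution function of the bracket is at most $G_{k+1}$. The law of $Q+1$ is a mixture of $(w_k)$ and the point mass at $M$. So the distribution function of the bracket is at most $\sum_{k=1}^Mw_kG_k$, which is at most $G$ because $\omega\ge\nu$. Thus $2A\gest X+T$.

\emph{Case 2: $\rho^M\ge(M+3)/(3M+1)$.} We first show that
\begin{equation}
\PP(T>2t)\le\PP(T>t)^2.
\label{eq:nbu}
\end{equation}
Write $T^{(N)}$ for the delay with buffer size $N$, keeping $\Lambda$ and $\nu$ fixed. The variable $T^{(0)}$ is exponential. For $N\ge1$, by \eqref{eq:GH}, $T^{(N)}$ starts with an exponential stage of rate $\nu$. It then ends with probability $w_1$, and otherwise continues as an independent copy of $T^{(N-1)}$. Given $T^{(N)}>t$, the residual time is therefore a mixture of $T^{(0)},\dots,T^{(N)}$.

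Moreover, $T^{(N-1)}\lest T^{(N)}$. Indeed, the normalized mixture of the first $N$ components of $T^{(N)}$ is obtained from $T^{(N-1)}$ by slowing its stage of rate $\omega$ to rate $\nu$, and the last component of $T^{(N)}$ dominates all the others. Hence the residual time is stochastically at most $T$, which gives \eqref{eq:nbu}.

Next, $C$ increases by one at each tick at which a new packet is in service. By \eqref{eq:count}, the density of $A$ at $t$ is
$$
q\nu\,\E\big[(1-q)^{C(t)};\ \text{a new packet is in service at time }t\big].
$$
This gives $F'\le q\nu(1-F)$. If the queue starts with $k\le N$ old packets, no new packet is in service before the $k$-th tick, and $C=0$ until then. Hence $F_k'\le\nu(G_k-F_k)$, and \eqref{eq:GH} gives $H'\le\nu(G-H)$.

Fix $t$, and write $s=1-G(t)$ and $h=G(t)-H(t)=F'(t)/r$, so that $0\le h\le1-s$. By Lemma~\ref{lem:key} and the bound on $H'$, we have $F(t)\le H(t)+(1-\pi_M)h$, that is, $1-F(t)\ge s+\pi_Mh$. The bound on $F'$ reads $1-F(t)\ge(1-\pi_0)h$. With $\alpha=\frac12-\pi_M$ and $\beta=\frac12-\pi_0$, we obtain
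\begin{equation}
1-F(t)-h/2\ge\max(s-\alpha h,\ \beta h).
\label{eq:max}
\end{equation}
We claim that this maximum is at least $s^2$. If $\alpha\le s$, then $s-\alpha h\ge s-s(1-s)=s^2$. Suppose that $\alpha>s$, so that $0<\alpha<\frac12$. Then
\begin{equation}
\beta(1-\alpha)\ge\alpha^2.
\label{eq:ab}
\end{equation}
For $\rho\ge1$ this holds because $\beta\ge\alpha$. For $\rho<1$, expanding shows that \eqref{eq:ab} is equivalent to $\pi_M/\pi_0\ge(1+2\pi_M)/(3-2\pi_M)$. This follows from the assumption of Case 2, because $\pi_M/\pi_0=\rho^M$ and $\pi_M\le1/(M+1)$. In particular $\beta>0$. Averaging the two terms of the maximum with weights proportional to $\beta$ and $\alpha$, and using \eqref{eq:ab}, gives
$$
\max(s-\alpha h,\ \beta h)\ge\frac{\beta s}{\alpha+\beta}\ge\alpha s\ge s^2.
$$
This proves the claim.

By \eqref{eq:nbu} and \eqref{eq:max}, $F(t)+F'(t)/(2r)\le1-s^2\le\PP(T/2\le t)$ for all $t$. Convolving with $e_{2r}$ and using \eqref{eq:inv} gives $A\gest(X+T)/2$. \hfill$\square$

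\section{Proof of Theorem~\ref{thm:mean}}
\label{app:mean}

The bound $\Delta\le B$ follows from Theorem~\ref{thm:dist}. For the lower bounds, consider first one queue, and let $I(t)=\int_0^tF=\E(t-A)^+$. Integrating \eqref{eq:second} gives
$$
I(t)+\frac1rI'(t)+\frac\delta rI''(t)\le\E(t-T_0)^+,\qquad I(0)=I'(0)=0.
$$
Since $I''=F'\ge0$, we may decrease the coefficient of $I''$. This allows a real factorization even when $\epsilon>1/4$. Precisely, let $x>0$ and $y\ge0$ satisfy
\begin{equation}
x+y=1/r,\qquad xy\le\delta/r,
\label{eq:xy}
\end{equation}
and set $Z=T_0+x\xi+y\xi'$. The function $g=I+xI'$ vanishes at $0$ and satisfies $g(t)+yg'(t)\le\E(t-T_0)^+$. Applying \eqref{eq:inv} to $g$ (if $y>0$) and then to $I$ gives $\E(t-A)^+\le\E(t-Z)^+$. Equivalently,
\begin{equation}
\E\min(A,t)\ge\E\min(Z,t).
\label{eq:icv}
\end{equation}
This holds for every $t\ge0$, and for $t=\infty$ by monotone convergence.

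Now choose such a variable $Z_j$ for each queue, independently of each other and of $A_1,\dots,A_K$. In $\E\min_jA_j$, replace $A_j$ by $Z_j$ one index at a time. At each step, condition on the other variables and apply \eqref{eq:icv} with $t$ equal to their minimum. By \eqref{eq:min}, we obtain
\begin{equation}
\Delta\ge\E\min_jZ_j.
\label{eq:Z}
\end{equation}
We use two choices of $(x,y)$.

First, take $x_j=1/(r_j(1+\epsilon_j))$ and $y_j=\delta_j/(1+\epsilon_j)$. These satisfy \eqref{eq:xy} because $\epsilon_j=r_j\delta_j$. Then
$$
(1+\epsilon)Z_j\ge T_{0,j}+\xi_j/r_j+\delta_j\xi_j'\overset d=X_j+T_j,
$$
so \eqref{eq:Z} gives $\Delta\ge B/(1+\epsilon)$.

Second, take $x_j=1/r_j$ and $y_j=0$. Then $Z_j\ge\xi_j/r_j$, so \eqref{eq:Z} gives $\Delta\ge1/R$. Moreover, $Y\overset d=\min_j(Z_j+\delta_j\xi_j')$. The index $J$ that minimizes $Z_j$ is independent of $\xi_1',\dots,\xi_K'$. Hence
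$$
B\le\E Z_J+\E\delta_J\le\Delta+\max_j\delta_j,
$$
which completes the proof. \hfill$\square$

\end{document}
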